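# Universal one-dimensional Coulomb gas law for mesoscopic deviations of the Lyapunov exponents of random matrix products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tagged particle in a one-dimensional Coulomb gas has a rate function that is cubic at its minimum, except for outward deviations at the edge, which are Gaussian. We prove that the same laws, with the same constants, govern the finite-time Lyapunov exponents of a product of $M$ real $N\times N$ matrices with independent entries. The entries are centered and sub-Gaussian with bounded densities, and their variances may depend, within fixed bounds, on the row and on the factor. The result covers every rank $k\le(1-\kappa)N$, including the largest exponent, and every deviation $x$ with $1/N\ll x\ll1$ and $Mx\gg\log N$. In the same range, a whole window of exponents deviates with the Boltzmann weight of the gas, to leading exponential order. The entry laws drop out, and the variances only determine the external potential.

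---

A law found in a solvable gas becomes a universality class when it reappears in systems that are not gases. For Dyson's log-gas, those systems are matrices with independent entries. We ask for the corresponding statement about the one-dimensional Coulomb gas,

$$\mathscr H(\mathbf x)=N^2\sum_i v(x_i)-N\alpha\sum_{i<j}|x_i-x_j|.\tag{1}$$

Its extremal particle was studied in [2,3]. Díaz Hernández Rojas, Hidalgo Calva and Pérez Castillo [1] treated every rank and every convex $v$. They found that a small macroscopic displacement $x$ has probability

$$\exp\Big(-\frac{N^3(v'')^2}{12\alpha}|x|^3\Big)\qquad\text{or}\qquad \exp\Big(-\frac{N^2v''}{2}x^2\Big).\tag{2}$$

The first law holds in the bulk and for inward displacements of the extremal particle, and the second for its outward displacements. They concluded that the gas forms a class distinct from that of Tracy and Widom, and left open the meaning of the cubic singularity in the bulk.

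Long products of random matrices are natural candidates for this class, since logarithms of singular values repel linearly at large distance in isotropic models [4]. For invariant ensembles, the Lyapunov spectrum and its typical fluctuations are well understood [5–9], and concentration bounds are available for Gaussian factors [10]. For general independent entries, known results include the global density [11,13] and the growth of a single vector [12]. In fixed dimension there is a large deviation principle with an implicit rate function [14]. We know of no earlier determination of the rate for general entries as $N\to\infty$.

To be specific, fix $B\ge2$ and $\kappa>0$. Call a real random variable $\xi$ *admissible* if

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2=1,\qquad \mathbb Ee^{\xi^2/B^2}\le2,$$

and it has a density bounded by $B$. Let $X_1,\dots,X_M$ be $N\times N$ matrices whose entries are all independent and admissible, not necessarily with the same law. Let $D_1,\dots,D_M$ be deterministic diagonal matrices with diagonal entries in $[1/B,B]$. Write $e^{M\lambda_1}\ge\dots\ge e^{M\lambda_N}$ for the singular values of

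$$\Pi=N^{-M/2}D_MX_M\cdots D_1X_1 .$$

For invertible $g$ and orthogonal $U$, factor $gU=U'R$, with $U'$ orthogonal and $R$ upper triangular with positive diagonal. Put $\sigma_j(g,U)=\log R_{jj}$. With $\mathsf G$ a standard Gaussian matrix, define

$$\gamma_j=\frac1M\sum_{t=1}^M\mathbb E\,\sigma_j(D_t\mathsf G/\sqrt N,I),\qquad \Delta_j=\gamma_j-\gamma_{j+1}.$$

These are the exponents of the Gaussian model [5] and their spacings. We show that $\Delta_j\asymp1/N$ for $j\le(1-\kappa)N$. If all $D_t=I$, then $\Delta_j\sim1/(2(N-j))$.

A *window* is an interval of ranks $J=(a,b]$ with $b\le(1-\kappa)N$. Let $n=b-a$, choose an integer $m\ge n$ and a rank $k\in J$, and set

$$\delta=m/N,\qquad K=nm^2/N,\qquad\Delta=\Delta_k .$$

Below $N\to\infty$, and everything except $B,\kappa,C_0,\varepsilon$ may depend on $N$.

**Theorem 1.** *Suppose $m\to\infty$, $\delta\to0$ and $M\delta/\log N\to\infty$. Let $w_1\ge\dots\ge w_N$ satisfy $w_j=\gamma_j$ outside $J$ and $|w_j-\gamma_j|\le C_0\delta$ in $J$. For every fixed $\varepsilon\in(0,1)$,*

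$$-\frac1M\log\mathbb P\Big(\frac1n\sum_{j\in J}|\lambda_j-w_j|\le\varepsilon\delta\Big)=\mathcal E(w)+O(\varepsilon K)+o(K),\qquad \mathcal E(w)=\sum_{j\in J}\frac{(w_j-\gamma_j)^2}{2\Delta}.$$

This is the Boltzmann weight of (1). Indeed, the interaction is linear on ordered configurations. Take $N\alpha=M/2$, and let $v'$ interpolate linearly the values $v'(\gamma_j)=\alpha(N+1-2j)/N$. Then $\gamma$ is the ground state, and $\mathscr H(w)-\mathscr H(\gamma)=(1+o(1))M\mathcal E(w)$.

Our second result gives the statistics of each individual exponent.

**Theorem 2.** *Let $1\le k\le(1-\kappa)N$ and $\Delta=\Delta_k$. Suppose $x\to0$, $Nx\to\infty$ and $Mx/\log N\to\infty$. Then*

$$-\log\mathbb P(\lambda_k\le\gamma_k-x)\sim\frac{Mx^3}{6\Delta^2},\tag{3}$$

$$-\log\mathbb P(\lambda_k\ge\gamma_k+x)\sim\frac M{2\Delta}\sum_{i=0}^{k-1}(x-i\Delta)_+^2 .\tag{4}$$

*Let $y=\gamma_k\mp x$ be the threshold. Let $J=\{j\ge k:\gamma_j>y\}$ in case (3), and $J=\{j\le k:\gamma_j<y\}$ in case (4). Conditionally on the deviation, the average of $|\lambda_j-y|$ over $J$ is $o(x)$ in probability.*

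The right side of (4) is asymptotic to $Mx^3/(6\Delta^2)$ when $k\ge x/\Delta$, and equals $Mx^2/(2\Delta)$ when $k=1$. With $N\alpha=M/2$ and $v''=2\alpha/(N\Delta)$, these are exactly the laws (2). For example, if all $D_t=I$ and $k/N\to c\in(0,1)$, both tails equal

$$\exp\big(-(\tfrac23+o(1))(1-c)^2MN^2x^3\big).$$

There is no upper bound on $M$, and $x$ may tend to zero arbitrarily slowly. The last assertion of Theorem 2 interprets the cubic singularity in this setting: a deviation is realized by the merging of $x/\Delta$ exponents into one nearly degenerate block.

The Coulomb coupling comes from a symmetry. Harish-Chandra's spherical functions are invariant under permutations [15], and this forces the variance of an exponent to equal the local spacing. A related symmetry of generalized Lyapunov exponents appears in [16]. We pass to general entries by a Lindeberg replacement for free energies, in the spirit of [17]. A single factor is *not* universal when it acts on a localized frame, so we show that localization costs more than it can gain. Finally, pushing down the largest exponent requires excluding even one outlier. This needs a separate change of measure.

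We do not treat deviations on the scale of the spacing, deviations of order one, or the smallest exponents. The density assumption cannot simply be dropped. For random signs, the first factor has rank one with probability at least $2^{-N^2}$, which contradicts (3) when $k\ge2$ and $Mx^3\to\infty$.

# Supplemental Information

## S1. Conventions

Constants $c,C$, and those in $O(\cdot)$ and $\lesssim$, depend only on $B,\kappa,C_0$. We take $\delta$ smaller than such a constant. Since $\delta\ge1/N$, this makes $N$ large.

A *tilt* is a vector $s\in\mathbb R^N$ supported in $J$ with $|s|_\infty\le C_0m$. We enlarge $C_0$ and decrease $\kappa$ by fixed factors when needed. An *admissible vector* $\xi\in\mathbb R^N$ has independent admissible coordinates. We write $U_j$ for the first $j$ columns of $U$, and $A_{[j]}$ for the leading $j\times j$ block of $A$. Put

$$\Lambda(Z)=\log\mathbb Ee^Z,\qquad \mathcal L(s)=\langle s,\gamma\rangle+\tfrac12\Delta|s|^2 .$$

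The symbols $\gamma^D,\Delta^D,\mathcal L_D$ refer to a single factor with $D=\operatorname{diag}(d_i)$.

We use three standard tools. The first is the Hanson–Wright inequality [19], together with its usual tail form:

$$\Lambda(\xi^TA\xi-\operatorname{Tr}A)\le C\|A\|_F^2\qquad\text{if }\|A\|\le c.\tag{S1}$$

The second concerns the relative entropy of a law $Q$ with respect to the reference law $P$:

$$\mathbb E_QZ\le H(Q|P)+\Lambda(Z),\qquad H(Q|P)\le\Lambda(2Z)-2\mathbb EZ\ \text{ if }Q\propto e^ZP.\tag{S2}$$

The third is Hölder's inequality. For $0<\theta\le1/2$,

$$(1+\theta)\Lambda\big(\tfrac Z{1+\theta}\big)-\theta\Lambda\big(-\tfrac R\theta\big)\le\Lambda(Z+R)\le(1-\theta)\Lambda\big(\tfrac Z{1-\theta}\big)+\theta\Lambda\big(\tfrac R\theta\big).\tag{S3}$$

In particular, suppose $\Lambda(tZ)=t\mu+t^2V+O(E)$ for $t\in[1/2,2]$. Then $\Lambda(Z+R)=\mu+V+O(E+\theta V+\theta\max_\pm\Lambda(\pm R/\theta))$.

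## S2. Gaussian factors: the variance equals the spacing

**Proposition 1.** *For $j,j'\le(1-\kappa)N$ we have $c/N\le\Delta_j^D\le C/N$ and $|\Delta^D_j-\Delta^D_{j'}|\lesssim|j-j'|^{1/3}N^{-4/3}$. For every tilt $s$ and every $U$,*

$$\Lambda\big(\langle s,\sigma(D\mathsf G/\sqrt N,U)\rangle\big)=\mathcal L_D(s)+O(\delta^{1/3}K).$$

*Proof.* Write $\mathsf GU=OR$. Then $O$ is Haar distributed, the $R_{jj}$ are $\chi_{N-j+1}$ variables, and all are independent. Moreover $\sigma_j=\sigma_j(D,O)+\log(R_{jj}/\sqrt N)$.

For the second summand, both the variance and the spacing of the means equal $1/(2(N-j))+O(N^{-2})$. The third derivative of its logarithmic Laplace transform is $O(N^{-2})$ in our range. This part therefore satisfies all the claims and supplies the lower bound on $\Delta^D_j$.

It remains to study $f(O)=\langle s,\sigma(D,O)\rangle$ and $\Phi(s)=\Lambda(f)$, now for arbitrary $s\in\mathbb R^N$. We may work on $SO(N)$. Let $Q$ be the orthogonal factor of $DO$. The derivative of $f$ along $e^{t\Omega}O$ is $\operatorname{Tr}(\Omega D^{-1}Q\operatorname{diag}(s)Q^TD)$. The map $O\mapsto Q$ is $C$-Lipschitz in Frobenius norm. So $\nabla f$, viewed in the Lie algebra, is bounded by $C|s|$ and is $C|s|_\infty$-Lipschitz.

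The heat semigroup $P_t$ commutes with these derivatives. As the Ricci curvature is at least $cN$, it contracts Lipschitz constants by $e^{-cNt}$, and $1$-Lipschitz functions are sub-Gaussian with variance $C/N$ [20]. Set $T=\int_0^\infty\langle\nabla f,\nabla P_tf\rangle dt$. Then

$$\mathbb ET=\operatorname{Var}f,\qquad |T|\lesssim|s|^2/N,\qquad \operatorname{Lip}T\lesssim|s||s|_\infty/N .$$

Integration by parts gives $\frac d{du}\Lambda(uf)=\mathbb Ef+u\,\mathbb E_uT$, where $\mathbb E_u$ is tilted by $e^{uf}$. For $0\le u\le1$ the tilted law therefore has entropy $O(|s|^2/N)$. Applying (S2) to multiples of $T-\mathbb ET$ and integrating in $u$, we get

$$\Phi(s)=\langle s,\gamma'\rangle+\tfrac12V(s)+O(|s|^2|s|_\infty/N^2).\tag{S4}$$

Here $\gamma'=\mathbb E\sigma(D,O)$, and $V$ is a quadratic form with $0\le V(s)\lesssim|s|^2/N$.

By Harish-Chandra's theorem [15, Ch. IV, §4], $\Phi$ is a symmetric function of the numbers $s_j-j$. Let $I$ be an interval of $r$ ranks, contained in an interval $I'$ of $r'=\lceil r^{2/3}N^{1/3}\rceil$ ranks. Put $s^0_j=j-\min I'$ on $I'$ and $s^0_j=0$ elsewhere. For $h$ supported in $I'$ with $|h|_\infty=r'$, (S4) gives

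$$\Phi(s^0+h)+\Phi(s^0-h)-2\Phi(s^0)=V(h)+O(r'^4/N^2).$$

The left side is invariant under permutations of $h$ within $I'$. The average of $V(h)$ over these permutations has the form $v_I|h|^2+v'(\sum h_j)^2$ with $|v'|\lesssim1/(r'N)$. By homogeneity,

$$V(h)=v_I|h|^2+O\big((r/N)^{4/3}|h|_\infty^2\big)\qquad\text{for }h\text{ supported in }I.\tag{S5}$$

Testing on $h=1_I$ shows that $v_I$ changes by $O(r^{1/3}N^{-4/3})$ when $I$ is enlarged by a factor of at most two.

Symmetry also gives $\Phi(e_{j+1}-e_j)=\Phi(0)=0$. Hence $0\le\gamma'_j-\gamma'_{j+1}=v_{\{j,j+1\}}+O(N^{-4/3})\lesssim 1/N$. Summing over dyadic scales,

$$\gamma'_j-\gamma'_{j+1}=v_I+O(r^{1/3}N^{-4/3})\qquad\text{whenever }j,j+1\in I.$$

Together with (S4) and (S5), this proves the proposition. ∎

## S3. Two estimates for a single row

**Lemma 2.** *Let $A$ be symmetric with $\|A\|\le c$, and let $\|A\|^{1/2}\le\theta\le1/2$. For an admissible vector $\xi$,*

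$$\Lambda(\xi^TA\xi)=\operatorname{Tr}A+\|A\|_F^2+O\Big(\theta\|A\|_F^2+\theta^{-1}\sum_lA_{ll}^2\Big).$$

*Proof.* First suppose that the diagonal vanishes. Put $\epsilon=\|A\|$, $Z=\xi^TA\xi$ and $h=A\xi$. Let $\mathbb E_t$ be tilted by $e^{tZ}$, for $0\le t\le1$. By (S1) and (S2) its entropy is $O(\|A\|_F^2)$.

Given the other coordinates, $\xi_l$ has tilted mean $2th_l+O(\min(h_l^2,|h_l|))$. Therefore

$$\mathbb E_tZ=2t\,\mathbb E_t|h|^2+O\big(\sqrt\epsilon\,\mathbb E_t|h|^2+\mathbb E_t\psi^2\big),\qquad \psi(\xi)^2=\sum_l(|h_l|-\sqrt\epsilon)_+^2 .$$

Applying (S2) and (S1) to $\pm\epsilon^{-1}(\xi^TA^2\xi-\operatorname{Tr}A^2)$ gives $\mathbb E_t|h|^2=(1+O(\epsilon))\|A\|_F^2$.

The function $\psi$ is convex and $\epsilon$-Lipschitz. A centered sub-Gaussian variable is dominated in convex order by a multiple of a Gaussian, and this order passes to products. So, with $\mathsf g$ a standard Gaussian vector,

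$$\Lambda(c\psi(\xi)^2/\epsilon^2)\le\Lambda(c\psi(C\mathsf g)^2/\epsilon^2)\lesssim\epsilon^{-2}\,\mathbb E\psi(C\mathsf g)^2\lesssim\epsilon^{-3}\sum_l\mathbb E(A\mathsf g)_l^4\lesssim\epsilon^{-1}\|A\|_F^2 .$$

The second step uses the Gaussian inequality $\Lambda(tF^2)\le t\,\mathbb EF^2/(1-2t)$, valid for $1$-Lipschitz $F$ and $0\le t<1/2$ [21]. By (S2), $\mathbb E_t\psi^2\lesssim\epsilon\|A\|_F^2$. Integrating in $t$ gives $\Lambda(Z)=(1+O(\sqrt\epsilon))\|A\|_F^2$.

The diagonal is restored by (S3) and (S1), with $R=\sum_lA_{ll}(\xi_l^2-1)$. ∎

**Lemma 3.** *Let $1\le n\le\delta N$. Let $Y=\xi^TA\xi$ with $0\preceq A\preceq\delta$ and $\operatorname{Tr}A\le n\delta$. Given at most $N^2$ matrices with $\|W_j\|\le1/N$, put*

$$\vartheta=\min\Big(1,\ N^{-1}+\max_j|\xi^TW_j\xi-\operatorname{Tr}W_j|\Big).$$

*If $|R|\le TY\vartheta$ and $1\le T\le c/\delta$, then $0\le\Lambda(R)-\mathbb ER\lesssim T^2n\delta^{9/4}$.*

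*Proof.* Let $\vartheta'=(\vartheta-\delta^{5/4})_+$. By (S1), $\mathbb P(\vartheta'>t)\le CN^2e^{-cN(\delta^{5/2}+t^2)}$. Either $N^2e^{-cN\delta^{5/2}}\le1$, or $\log N\lesssim\delta^{-1/2}$. In both cases the squared sub-Gaussian norm of $\vartheta'$ is $O(\delta^{-1/2}/N)$. Also $Y'=(Y-Cn\delta)_+$ satisfies $\mathbb P(Y'>t)\le e^{-ct/\delta}$.

Split $R=R_1+R_2+R_3$ with

$$|R_1|\lesssim Tn\delta^{9/4},\qquad |R_2|\lesssim Tn\delta\,\vartheta',\qquad |R_3|\le TY'\vartheta .$$

By convexity it suffices to bound each $\Lambda(3R_i-3\mathbb ER_i)$. The first is $O(Tn\delta^{9/4})$. The second is $O(T^2n^2\delta^{3/2}/N)=O(T^2n\delta^{5/2})$. The third is at most $9\,\mathbb ER_3^2e^{3|R_3|}\lesssim T^2\delta^2(\mathbb E\vartheta^4)^{1/2}\lesssim T^2\delta^{5/2}$. ∎

## S4. Invertibility and delocalization

Fix an orthogonal matrix $U$ and one factor $DX/\sqrt N$, where $X$ has rows $\xi_i$. The *Gram matrix* of a set of rows is

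$$S=\frac1N\sum_id_i^2\,U_b^T\xi_i\xi_i^TU_b ,$$

with the sum taken over that set. Let $\nu_1\le\dots\le\nu_b$ be its eigenvalues.

**Lemma 4.** *There are $c_0,c>0$ such that, for any set of $N'\ge b+\kappa N/2$ rows, the variable $\mathcal D=\sum_j\log_+(c_0/\nu_j)$ satisfies $\mathbb Ee^{cN\mathcal D}\le1+e^{-N}$.*

*Proof.* We may take $D=I$. Let $r=\kappa N/8$ and $\ell\le\min(b,c'N)$, with $c'$ small. Consider

$$\mathcal I=\int_{\mathbb R^{b\times\ell}}\det(V^TV)^{r/2}\,e^{-N\operatorname{Tr}(V^TSV)/2}\,dV .$$

Substitute $V=(NS)^{-1/2}\mathsf G$, and keep in the determinant only the $\ell$ smallest eigendirections of $S$. Since $\mathbb E|\det\mathsf G_{[\ell]}|^r\ge(cr)^{r\ell/2}$,

$$\mathcal I\ge C^{-N\ell}N^{-b\ell/2}(\det S)^{-\ell/2}(\nu_1\cdots\nu_\ell)^{-r/2}.$$

Every $p$-dimensional orthogonal projection of an admissible vector has density at most $C^p$ [22]. Projecting on the singular directions of $U_bV$ with singular value at least one gives $\mathbb Ee^{-|V^TU_b^T\xi|^2/2}\le C^\ell\det(I+V^TV)^{-1/2}$. Hence

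$$\mathbb E\mathcal I\le C^{N\ell}\!\int\!\det(I+V^TV)^{-\frac{N'-r}2}dV=C^{N\ell}\pi^{\frac{b\ell}2}\prod_{j=0}^{\ell-1}\frac{\Gamma(\frac{N'-r-b-j}2)}{\Gamma(\frac{N'-r-j}2)}\le C'^{N\ell}N^{-\frac{b\ell}2}.$$

By (S1), $\mathbb E(\det S)^{\ell/2}\le\mathbb Ee^{\ell\operatorname{Tr}S/2}\le C^{N\ell}$. Cauchy–Schwarz now gives $\mathbb E(\nu_1\cdots\nu_\ell)^{-r/4}\le C^{N\ell}$.

Let $\mathcal D_0$ be the part of $\mathcal D$ with $j\le c'N$, so that $\mathcal D\lesssim\mathcal D_0$. Then $\mathbb Ee^{r\mathcal D_0/4}\le1+\sum_{\ell\ge1}(c_0^{r/4}C^N)^\ell$. Choose $c_0$ small. ∎

We measure the localization of a frame by

$$\omega_l(U)=\sum_{j\in J}U_{lj}^2,\qquad \operatorname{loc}U=\frac1n\sum_l\omega_l(U)^2\in[0,1].$$

**Lemma 5.** *For every $U$, the orthogonal factor $U'$ of $DXU$ satisfies $\Lambda(\delta^{-1/4}K\operatorname{loc}U')\le2\delta^{1/4}K$.*

*Proof.* Let $\mathcal N$ count the $i$ with $\omega_i(U')>\sqrt\delta$. Then $\mathcal N\le\sqrt\delta N$ and $\operatorname{loc}U'\le\sqrt\delta+\mathcal N/n$.

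Fix a set $I$ of $r\le\sqrt\delta N$ rows. Let $S=R^TR$, with $R$ upper triangular, be the Gram matrix of the other rows. Let $Z$ consist of the rows in $I$ of $DXU_bR^{-1}/\sqrt N$. The $I\times I$ block of $U'_jU_j'^T$ is $1-(1+Z_jZ_j^T)^{-1}$. Thus

$$\sum_{i\in I}\omega_i(U')=\operatorname{Tr}(1+Z_aZ_a^T)^{-1}-\operatorname{Tr}(1+Z_bZ_b^T)^{-1}.$$

The entries of $Z_bZ_b^T-Z_aZ_a^T$ are $d_id_{i'}\xi_i^TW\xi_{i'}/N$, where $W$ has rank $n$ and $0\preceq W\preceq U_bS^{-1}U_b^T$. At most $\mathcal D$ eigenvalues of $W$ exceed $e/c_0$. Remove them to obtain $W'$. A positive perturbation lowers the trace above by at most its rank, and also by at most its trace. So

$$\sum_{i\in I}\omega_i(U')\le\mathcal D+\frac{B^2}N\sum_{i\in I}\xi_i^TW'\xi_i .$$

By Lemma 4 and (S1), $\mathbb E\exp(cN\sum_{i\in I}\omega_i(U'))\le2e^{Cnr}$. Since $\sqrt\delta N\ge\sqrt N$, a union bound over $I$ gives $\mathbb P(\mathcal N\ge r)\le e^{-c\sqrt\delta Nr}$. The claim follows because $\delta^{-1/4}K/n=\delta^{7/4}N$ and $\delta^{1/4}K\ge N^{-5/4}$. ∎

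From now on $\eta=\delta^{1/100}$.

**Lemma 6.** *Let $S$ be the Gram matrix of any set of rows, and let $\eta\le u\le200\eta$. Put $G_j=U_j(S_{[j]}+u)^{-1}U_j^T$ and $g_l=(G_b-G_a)_{ll}$. If $H(Q|P)\lesssim nm/\eta$, then*

$$\mathbb E_Q\sum_lg_l^2\lesssim\eta^{-3}n\,(\delta^{1/4}+\operatorname{loc}U).$$

*Proof.* The matrix $G_b-G_a$ is positive semidefinite, has rank $n$, and has norm at most $1/\eta$. So the number $\mathcal N$ of indices with $g_l>\omega_l(U)/\eta+\delta^{1/4}$ is at most $\sqrt\delta N$.

Fix a set $I$ of $r\le\sqrt\delta N$ coordinates, with coordinate projection $P_I$. Let $\psi_j=\operatorname{Tr}P_IG_j$ for $j\in\{a,b\}$. If $G$ denotes $G_j$ with row $i$ omitted, inserting that row changes $\psi_j$ by

$$-\frac{d_i^2}N\frac{|P_IG\xi_i|^2}{1+q},\qquad q=\frac{d_i^2}N\xi_i^TG\xi_i .$$

Multiply this by $\pm\sqrt\delta N$, and replace $q$ by its mean over $\xi_i$. The result is a quadratic form $\xi_i^TA\xi_i$ with $\|A\|\lesssim\eta^{-2}\sqrt\delta$ and rank at most $r$. The remainder satisfies Lemma 3 with $(r,\sqrt\delta,C\eta^{-3})$ in place of $(n,\delta,T)$. Its mean is $O(\eta^{-3}r\sqrt{\delta/N})$.

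By (S1), Cauchy–Schwarz and Jensen's inequality, the logarithmic Laplace transform of this increment over $\xi_i$ is $\operatorname{Tr}A+O(\eta^{-6}r\delta)$, whatever the admissible law. Replacing the rows one at a time, we find that $\Lambda(\pm\sqrt\delta N\psi_j)$ is within $O(\eta^{-6}r\delta N)$ of its Gaussian value.

For Gaussian rows, invariance gives $\mathbb EG_j=\bar g_jU_jU_j^T$ with $0\le\bar g_j\le1/\eta$. The function $\psi_j$ is $C\eta^{-3/2}\sqrt{r/N}$-Lipschitz in $X$. Also, taking $U=I$ and $j\ge2$,

$$0\le\bar g_j-\bar g_{j-1}\le\eta^{-1}\,\mathbb E\big(N^{-1}e_1^TG_{j-1}X^TD^2Xe_j\big)^2\lesssim\eta^{-2}/N .$$

Gaussian concentration and Markov's inequality now give, for the original rows,

$$\mathbb P\Big(\psi_b-\psi_a>\sum_{l\in I}\big(\omega_l(U)/\eta+\delta^{1/4}\big)\Big)\le 2e^{-\delta^{3/4}Nr/5}.$$

A union bound over $I$ yields $\mathbb Ee^{\delta^{3/4}N\mathcal N/10}\le2$. By (S2), $\mathbb E_Q\mathcal N\lesssim n\delta^{1/4}/\eta$. Finally,

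$$\sum_lg_l^2\lesssim\eta^{-2}\big(\mathcal N+n\operatorname{loc}U\big)+\eta^{-1}n\delta^{1/4}.\qquad∎$$

## S5. Arbitrary entries

**Proposition 7.** *For every tilt $s$ and every $U$,*

$$\Big|\Lambda\big(\langle s,\sigma(DX/\sqrt N,U)\rangle\big)-\mathcal L_D(s)\Big|\lesssim K\big(m^{-1}+\delta^c+\delta^{-1/8}\operatorname{loc}U\big).$$

*Proof.* Let $S$ be the Gram matrix of all rows. Then $\langle s,\sigma\rangle=\phi(S)$, where

$$\phi(S)=\frac12\sum_js_j\log\frac{\det S_{[j]}}{\det S_{[j-1]}} .$$

We call these ratios of determinants the pivots of $S$.

*Step 1: regularization.* Put

$$\tilde\phi(S)=\sum_{p=1}^{200}\alpha_p\,\phi(S+p\eta),\qquad\alpha_p=(-1)^{p-1}\binom{200}p .$$

Let $S'$ be $S$ with all eigenvalues below $c_0$ raised to $c_0$. Pivots are increasing in the matrix, and their product is the determinant. Hence $|\phi(S+u)-\phi(S'+u)|\lesssim m\mathcal D$ for $u\ge0$.

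By interlacing, the logarithm of each pivot of $S'+u$ has a bounded derivative of order 200 in $u$. Since $\phi-\tilde\phi$ is a finite difference of order 200 and $\eta^{200}=\delta^2$,

$$|\phi(S)-\tilde\phi(S)|\lesssim\delta K+m\mathcal D .$$

By Lemma 4, $\theta\Lambda(\pm(\phi-\tilde\phi)/\theta)\lesssim\delta K$ for $\theta=\sqrt\delta$. This holds for both Gaussian and general rows. In view of (S3) and Proposition 1, it suffices to compare $\Lambda(\tilde\phi)$ with its Gaussian value.

*Step 2: replacement of rows.* Let $P_i$ be the law with the first $i$ rows Gaussian. Put $\mathcal Z_i=\mathbb E_{P_i}e^{\tilde\phi}$ and $Q_i=e^{\tilde\phi}P_i/\mathcal Z_i$. Since $|\tilde\phi|\lesssim m\sum_{j\in J}(\log(1/\eta)+S_{jj})$, (S1) and (S2) give $H(Q_i|P_i)\lesssim nm/\eta$.

Let $S^{(i)}$ omit row $i$, and put $F=\tilde\phi(S)-\tilde\phi(S^{(i)})$. Let $\Omega_i$ be the difference between the values of $\log\mathbb E_{\xi_i}e^F$ for the given law and for the Gaussian law. It is a function of the other rows. Jensen's inequality, applied to $\mathcal Z_{i-1}/\mathcal Z_i$ and to its inverse, gives

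$$|\log\mathcal Z_{i-1}-\log\mathcal Z_i|\le\max_{Q\in\{Q_{i-1},Q_i\}}\mathbb E_Q|\Omega_i| .\tag{S6}$$

*Step 3: one row.* Fix the other rows and put $\chi=1+\|(S^{(i)}+\eta)^{-1}\|\le2/\eta$. For each $p$, write $S^{(i)}+p\eta=L^TL$ with $L$ upper triangular, and set

$$z_j=\frac{d_i}{\sqrt N}U_bL^{-1}e_j,\qquad\zeta_j=\langle z_j,\xi\rangle^2,\qquad q_j=\sum_{j'\le j}\zeta_{j'},\qquad\bar q_j=\mathbb Eq_j .$$

We have $\sum_{j'\le j}z_{j'}z_{j'}^T=d_i^2G_j/N\preceq C\chi/N$. By the matrix determinant lemma, $F=\sum_p\alpha_pF_p$ with

$$F_p=\frac12\sum_js_j\log\Big(1+\frac{\zeta_j}{1+q_{j-1}}\Big)=\xi^TA_p\xi+R_p,\qquad A_p=\frac12\sum_j\frac{s_j\,z_jz_j^T}{1+\bar q_{j-1}} .$$

The remainder obeys

$$|R_p|\lesssim m\sum_{j\in J}\zeta_j\min\big(1,\zeta_j+|q_{j-1}-\bar q_{j-1}|\big).$$

So $R=\sum_p\alpha_pR_p$ satisfies Lemma 3 with $T=C\chi^2$. Its mean is small, because Taylor expansion gives

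$$|\mathbb ER_p|\lesssim m\sum_{j\in J}\Big(\mathbb E\zeta_j^2+|\operatorname{Cov}(\zeta_j,q_{j-1})|+\mathbb E\zeta_j(q_{j-1}-\bar q_{j-1})^2\Big)\lesssim\frac{\chi^3nm}{N^2}.$$

Here we used $\operatorname{Cov}(\xi^TA\xi,\xi^TA'\xi)=2\operatorname{Tr}AA'+\sum_l(\mathbb E\xi_l^4-3)A_{ll}A'_{ll}$.

The matrix $A=\sum_p\alpha_pA_p$ satisfies $\|A\|\lesssim\delta/\eta$ and $\|A\|_F^2\lesssim\eta^{-2}K/N$. Moreover $|A_{ll}|\lesssim\delta\sum_pg_l^{(p)}$, where $g^{(p)}$ is as in Lemma 6 with $u=p\eta$.

Apply Lemmas 2 and 3 and (S3) with $\theta=\delta^{1/16}$. The main term $\operatorname{Tr}A+\|A\|_F^2$ does not depend on the law of the row. Therefore

$$\frac NK|\Omega_i|\lesssim\frac{\chi^3}m+\eta^{-4}\delta^{1/16}+\frac{\delta^{-1/16}}n\sum_{p,l}\big(g_l^{(p)}\big)^2 .$$

*Step 4: averaging.* By Lemma 6, the last term has $Q$-mean $O(\delta^c+\delta^{-1/8}\operatorname{loc}U)$.

If $m>N^{1/3}$, the first term is $O(\eta^{-3}\delta^{1/3})$. If $m\le N^{1/3}$, note that $\chi\le C$ unless $\mathcal D(S^{(i)})\ge1$. By Lemma 4 and (S2), this event has $Q$-probability $O(m^2/(\eta N))$. Hence $\mathbb E_Q\chi^3\lesssim1$.

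Summing (S6) over $i$ completes the proof. ∎

**Proposition 8.** *If $M\ge1/\delta$, then for every tilt $s$ and every $U$,*

$$M^{-1}\Lambda\big(\langle s,\sigma(\Pi,U)\rangle\big)=\mathcal L(s)+O\big((m^{-1}+\delta^c)K\big).$$

*Proof.* Let $U^{(0)}=U$, and let $U^{(t)}$ be the orthogonal factor of $D_tX_tU^{(t-1)}$. Then $Z=\langle s,\sigma(\Pi,U)\rangle$ is the sum of the variables $\langle s,\sigma(D_tX_t/\sqrt N,U^{(t-1)})\rangle$.

Put $W=C\delta^{-1/8}K\sum_{t<M}\operatorname{loc}U^{(t)}$ and $E=C(m^{-1}+\delta^c)K$. Successive conditioning and Proposition 7 give, for $u\in[1/2,2]$,

$$\Lambda(uZ-W)\le M(\mathcal L(us)+E),\qquad\Lambda(uZ+W)\ge M(\mathcal L(us)-E).$$

In the same way Lemma 5 gives

$$\Lambda\Big(\delta^{-1/4}K\sum_{t=1}^M\operatorname{loc}U^{(t)}\Big)\le2\delta^{1/4}KM.\tag{S7}$$

For $\theta=\delta^{1/16}$ it follows that $\theta\Lambda(2W/\theta)\lesssim\delta^{-1/8}K+\delta^{1/4}KM\lesssim\delta^{1/4}KM$. Now remove $W$ using (S3). ∎

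## S6. From frames to singular values

Let $\mu(g)$ be the vector of logarithms of the singular values of $g$, in decreasing order. The first half of the next lemma is the rank-revealing property of a random QR factorization [18].

**Lemma 9.** *Let $g$ be invertible, $O$ Haar distributed and $s$ a tilt. Then*

$$\log\mathbb E_Oe^{\langle s,\sigma(g,O)\rangle}\ge\langle s,\mu(g)\rangle-Cnm\log N .$$

*If $s_{j+1}-s_j\le1-1/N$ for all $j$, the left side is also at most $\langle s,\mu(g)\rangle+Cnm\log N$.*

*Proof.* We may take $g$ diagonal with decreasing entries. Enlarging $m$, we may assume $|s|_\infty\le m$.

The number $e^{\sigma_j}$ is at least the smallest singular value of $gO_j$. Hence $\sigma_j\ge\mu_j-\log\|O_{[j]}^{-1}\|$. Write $O_j=\mathsf G(\mathsf G^T\mathsf G)^{-1/2}$ with $\mathsf G$ of size $N\times j$. This gives

$$\mathbb E\log\|O_{[j]}^{-1}\|\le\mathbb E\log\|\mathsf G\|+\mathbb E\log\|\mathsf G_{[j]}^{-1}\|\lesssim\log N.$$

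The same argument for $g^{-T}$, with the columns of $O$ reversed, bounds $\sigma_j$ from above. So $|\mathbb E\sigma_j-\mu_j|\lesssim\log N$, and Jensen's inequality proves the first claim.

For the second claim we first reduce to dimension at most $5m$.

*Restriction.* Put $b'=b+2m$, and let $g'$ be the restriction of $g$ to the span of $O_{b'}$. Let $O'$ be the upper left $b\times b'$ block of $O$, and let $T=(O'O'^T)^{1/2}$. Then $\mu_j(g_{[b]}T)\le\mu_j(g')\le\mu_j(g)$ for $j\le b$.

The Gelfand–Naimark inequality states that $\sum_{j\in J}\mu_j(AA')\le\sum_{j\in J}\mu_j(A)+\sum_{j\le n}\mu_j(A')$ [23]. It gives

$$\sum_{j\in J}|\mu_j(g')-\mu_j(g)|\le\frac12\log\sum_{|I|=n}\det(T^{-2})_{II}.$$

There are at most $N^n$ terms. Each is distributed as the inverse of the product of the last $n$ pivots of $T^2$. Realize the rows of $O$ by orthonormalizing Gaussian rows. The triangular factor is independent of them, so each term has $(m/2)$-th moment

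$$\prod_{i=b-n+1}^b\frac{\mathbb E\chi_{b'-i+1}^{-m}}{\mathbb E\chi_{N-i+1}^{-m}}\le N^{nm/2}.$$

Thus $\mathbb E\exp\big(m\sum_{j\in J}|\mu_j(g')-\mu_j(g)|\big)\le N^{Cnm}$.

*Quotient.* Put $a'=(a-2m)_+$. Let $g''$ be the map induced by $g'$ on the quotient by the span of $O_{a'}$. Its inverse transpose is a restriction of $(g')^{-T}$ to a Haar subspace. So the same bound holds for $\sum_{j\in J}|\mu_{j-a'}(g'')-\mu_j(g')|$, conditionally on $g'$.

Given the two subspaces, $\sigma_j(g,O)=\sigma_{j-a'}(g'',O'')$ for $j\in J$. Here $O''$ is Haar distributed in dimension $d=b'-a'\le5m$.

*Dimension $d$.* Shift the indices by $a'$ and take $g''$ diagonal. The partial sums $\sum_{j\le i}(\sigma_j-\mu_j)$ lie in $[\log|\det O''_{[i]}|,0]$ and vanish for $i=d$. Summation by parts gives

$$e^{\langle s,\sigma-\mu\rangle}\le\prod_{i<d}|\det O''_{[i]}|^{-c_i},\qquad c_i=(s_{i+1}-s_i)_+\le1-1/N .$$

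At most $n+1$ of the $c_i$ are nonzero. By the Gindikin–Karpelevich formula [15, Ch. IV, §6], the right side has mean

$$\prod_{i<j}\frac{\mathsf B\big(\frac12(j-i-c_i-\dots-c_{j-1}),\frac12\big)}{\mathsf B\big(\frac12(j-i),\frac12\big)},$$

where $\mathsf B$ is the beta function. Let $u_{ij}$ be the fraction of nonzero terms among $c_i,\dots,c_{j-1}$. Since $t\,\mathsf B(t,\frac12)$ is increasing, the $(i,j)$ factor is at most $(1-(1-1/N)u_{ij})^{-1}\le N^{u_{ij}}$. Finally, $\sum_{i<j}u_{ij}\le(n+1)d$. ∎

Under the assumptions of Theorem 1 we have $nm\log N=o(MK)$. Proposition 8 and Lemma 9 therefore give, uniformly over tilts,

$$\Lambda(M\langle s,\lambda\rangle)\le M(\mathcal L(s)+o(K)),\quad\text{with equality if } s_{j+1}-s_j\le1-1/N\text{ for all }j.\tag{S8}$$

## S7. Proofs of the theorems

*Proof of Theorem 1.* Let $\Delta^*$ be the maximum of $\Delta_j$ over $\max(a,1)\le j\le b$. Then $\Delta^*\sim\Delta$ by Proposition 1. Put $s=(1-1/N)(w-\gamma)/\Delta^*$. Because $w$ is ordered, equality holds in (S8). Also

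$$\mathcal L(s)-\langle s,w\rangle=-\mathcal E(w)+o(K).$$

On the event $\mathcal A$ of the theorem, $|\langle s,\lambda-w\rangle|\lesssim\varepsilon K$. Markov's inequality gives the upper bound on $\mathbb P(\mathcal A)$.

Let $Q\propto e^{M\langle s,\lambda\rangle}P$. For $h\in\{\pm1\}^J$, apply (S8) to $s+uh$ with $u=c\varepsilon m$:

$$Q\big(\langle h,\lambda-w\rangle>\varepsilon n\delta\big)\le e^{M(\Delta u^2n/2-u\varepsilon n\delta+o(K))}\le e^{-c'\varepsilon^2MK}.$$

Since $MK/n\to\infty$, a union bound over $h$ gives $Q(\mathcal A)\to1$. Undoing the tilt gives the lower bound. ∎

*Proof of Theorem 2.* Take $J$ and $y$ as in the statement. Let $w=y$ on $J$ and $w=\gamma$ elsewhere. Choose $m\asymp Nx$ with $m\ge n$. By Proposition 1, $\mathcal E(w)\asymp K$, and $M\mathcal E(w)$ is asymptotic to the right side of (3) or (4).

On the deviation event, each $\lambda_j-w_j$ with $j\in J$ has the sign of $s_j=(w_j-\gamma_j)/\Delta$. So (S8) bounds the probability by $e^{-M(\mathcal E(w)+o(K))}$.

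If in addition $\sum_J|\lambda_j-y|>\varepsilon n\delta$, increase each $|s_j|$ by $c\varepsilon m$. This gains a factor $e^{-c'\varepsilon^2MK}$. The conditional statement will thus follow from the matching lower bounds.

For the lower bound in (4), define $w'$ in the same way from the rank $k+\lfloor\varepsilon n\rfloor$ and the threshold $y+\varepsilon x$. Then $\mathcal E(w')=\mathcal E(w)+O(\varepsilon K)$. If $\lambda_k<y$, then $|\lambda_j-w'_j|\ge\varepsilon x$ for at least $\varepsilon n$ ranks. So the event of Theorem 1 for $w'$, with tolerance $c\varepsilon^2$, implies $\lambda_k\ge y$. Let $\varepsilon\to0$.

For (3), use the rank $k-\lfloor\varepsilon n\rfloor$ and the threshold $y-\varepsilon x$. This works when $k/(Nx)$ is bounded below. Passing to subsequences, only the case $k=o(Nx)$ remains. There $\gamma_k=\gamma_1-o(x)$, $\Delta_k\sim\Delta_1$ and $\lambda_k\le\lambda_1$. It therefore suffices to prove the lower bound on the probability in (3) for $k=1$, which is done in S8. ∎

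## S8. Pushing the largest exponent

We first change the covariance of a row, with control in operator norm and at the Gaussian entropy cost.

**Lemma 10.** *Fix $0<\varepsilon<1/10$. Let $P$ be the law of an admissible vector, and let $A$ be symmetric with $\|A\|\le\epsilon\le\epsilon_0(\varepsilon)$. There is a law $Q$ for $\xi$ such that:*

1. *$H(Q|P)\le\frac{1+C\varepsilon}4\|A\|_F^2+C_\varepsilon\sum_lA_{ll}^2$;*
2. *$\|\mathbb E_Q\xi\xi^T-(I-A)\|\le C_\varepsilon\epsilon^2$;*
3. *for each unit vector $v$, the variable $\langle\xi,v\rangle$ is the sum of one with $L^4$ norm at most $C$ and one with $L^2$ norm at most $C_\varepsilon\epsilon^2$.*

*Proof.* For each coordinate law $P_l$, choose centered functions $\varphi_l,\tilde\varphi_l$, bounded by $C_\varepsilon$, with

$$\mathbb E\xi_l\varphi_l=1,\qquad\mathbb E\varphi_l^2\le1+\varepsilon,\qquad\mathbb E\xi_l\tilde\varphi_l=0,\qquad\mathbb E\xi_l^2\tilde\varphi_l=1 .$$

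For $\varphi_l$, truncate, center and rescale $\xi_l$. For $\tilde\varphi_l$, take a quadratic polynomial times $1_{[-2,2]}$. The density bound makes the corresponding moment matrix uniformly invertible.

Write $(1-\varepsilon)^2I-A=TT^T$ with $T=\operatorname{diag}(1-p_l)+L$ and $L$ strictly lower triangular. Every Schur complement of $TT^T$ is within $\epsilon$ of $(1-\varepsilon)^2I$. Hence $p_l=\varepsilon+O(\epsilon)$, and the columns of $L$ have norm $O(\epsilon)$. Row $l$ of $L$ is $-T_{[l-1]}^{-1}(A_{l'l})_{l'<l}$. So the rows also have norm $O(\epsilon)$, and $\|L\|_F^2\le\frac{1+C\varepsilon}2\|A\|_F^2$. Clearly $\|L\|\le2$.

Sample $z\sim P$. Let $h_l$ be $\rho\sin((Lz)_l/\rho)$ minus its mean, where $\rho=\rho(\varepsilon)$ is small. Given $z$, and independently for each $l$, put $\xi_l=z_l$ with probability $1-p_l$. Otherwise draw $\xi_l$ from

$$\big(1+(h_l\varphi_l-A_{ll}\tilde\varphi_l)/p_l\big)P_l .$$

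For small $\rho$ and $\epsilon$ this is a probability measure with density at most two relative to $P_l$.

Given all variables with smaller index, $\xi_l$ has law $(1+h_l\varphi_l-A_{ll}\tilde\varphi_l)P_l$. The chain rule and convexity of entropy, together with $\sum_l\mathbb Eh_l^2\le\|L\|_F^2$, give claim 1.

We have $\mathbb E\xi_l^2=1-A_{ll}$ and $\mathbb E[\xi\mid z]=Tz+e$, where $e=h-Lz$ is centered. The function $f(u)=\rho\sin(u/\rho)-u$ satisfies $|f'(u)|\le C_\varepsilon u^2$ and $|f''|\le C_\varepsilon$. For a unit vector $v$, the Efron–Stein inequality and Taylor's formula give

$$\operatorname{Var}\langle e,v\rangle\le2\|L\|^2\sum_lv_l^2\,\mathbb Ef'((Lz)_l)^2+C_\varepsilon\sum_{l'}\Big(\sum_l|v_l|L_{ll'}^2\Big)^2\le C_\varepsilon\epsilon^4 .$$

The last step uses the Schur test for the matrix $(L_{ll'}^2)$.

Off the diagonal, $\mathbb E\xi\xi^T$ agrees with the covariance of $Tz+e$. This proves claim 2. For claim 3, write $\xi=(\xi-\mathbb E[\xi\mid z])+Tz+e$. The first term has conditionally independent centered coordinates, so the first two terms have one-dimensional marginals bounded in $L^4$. ∎

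*Proof of the lower bound in (3) for $k=1$.* Fix $\varepsilon$. Put $m=\lceil(1+4\varepsilon)x/\Delta_1\rceil$ and $J=(0,m]$, so that $K=m^3/N$. For each factor let $\tau_p=N^{-1}\sum_id_i^p$ and $\varrho=\tau_4/\tau_2^2$.

A Gaussian factor has $\mathbb Ee^{2\sigma_1}=\tau_2$ and $\mathbb Ee^{4\sigma_1}=\tau_2^2+2\tau_4/N$. Proposition 1 with $s=2e_1$ and $s=4e_1$ therefore yields

$$2\gamma_1^D=\log\tau_2+O(1/N),\qquad\Delta_1^D\sim\varrho/(2N).\tag{S9}$$

Define a law $Q$ on the factors recursively, starting from $U^{(0)}=I$. Given the current frame $U=(u_1,\dots,u_N)$, draw the rows of the next factor independently by Lemma 10, with

$$A_i=\frac{d_i^2}{N\tau_2}\sum_l(m-l)_+\,u_lu_l^T .$$

*Entropy.* Each step costs at most $(1+C\varepsilon)\varrho m^3/(12N)+C_\varepsilon K\operatorname{loc}U$. In particular $H(Q|P)\le C_\varepsilon MK$. Then (S7) and (S2) give $\mathbb E_Q\sum_t\operatorname{loc}U^{(t)}=o(M)$. By (S9),

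$$H(Q|P)\le(1+C\varepsilon+o(1))\frac{Mx^3}{6\Delta_1^2}.\tag{S10}$$

*Contraction.* For a vector $v$, put $v_l=\langle v,u_l\rangle$ and $r_j(v,U)=\sum_{l>j}v_l^2$. Let $v'=DXv/\sqrt N$, and let $U'$ be the next frame. We claim that, uniformly for $0\le j\le m$,

$$\mathbb E_Q\,r_j(v',U')\le\tau_2\sum_{l>j}v_l^2\Big(1-\varrho\,\frac{(m-l)_++j}N+o(\delta)\Big).\tag{S11}$$

We may assume that $v$ is a unit vector orthogonal to $u_1,\dots,u_j$. With $z_i=d_i\langle\xi_i,v\rangle$ and $y_i=d_iU_j^T\xi_i$,

$$Nr_j(v',U')=\min_{\beta\in\mathbb R^j}\sum_i(z_i-\langle y_i,\beta\rangle)^2 .$$

Claim 2 of Lemma 10 gives

$$\sum_i\mathbb Ez_i^2=N\tau_2-\tau_2\varrho\sum_l(m-l)_+v_l^2+o(m).$$

Let $\mathcal G_i=\{|z_i|\le\delta^{-1/4},\ |y_i|^2\le2B^2m\}$. Let $\beta_i$ be $z_iy_i1_{\mathcal G_i}$ minus its mean, which has norm $O(1)$. Choose $\beta=(N\tau_2)^{-1}\sum_i\beta_i$, and put

$$\Sigma=(N\tau_2)^{-1}\sum_i\mathbb Ez_i^2|y_i|^21_{\mathcal G_i}\lesssim m .$$

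Independence of the rows and centering give

$$\mathbb E\sum_iz_i\langle y_i,\beta\rangle=\Sigma+O(1),\qquad\mathbb E\sum_i\langle y_i,\beta\rangle^2\le(1+C\delta)\Sigma+O(\sqrt\delta\,m).$$

So this choice of $\beta$ lowers the expected sum of squares by at least $\Sigma-o(m)$.

Each row has entropy at most $C_\varepsilon m\delta^2$. By (S1) and (S2), $|y_i|^2=d_i^2j+o(m)$ in probability. By claim 3 of Lemma 10, events of vanishing probability contribute $o(1)$ to $\mathbb Ez_i^2$. Hence $\Sigma\ge\tau_2\varrho j-o(m)$, which proves (S11).

*Conclusion.* Define

$$\Psi(v,U)=\sum_{j=0}^me^{j/(\varepsilon m)}r_j(v,U),\qquad |v|^2\le\Psi\le C_\varepsilon N|v|^2 .$$

Fix $l$ and put $l^*=\min(l-1,m)$. For $j\le l^*$ we have $(m-l)_++j\ge m-1-(l^*-j)$. The average of $l^*-j$ with weights $e^{j/(\varepsilon m)}$ is at most $\varepsilon m$. So (S11) gives, for large $N$,

$$\mathbb E_Q\Psi(v',U')\le\tau_2\big(1-(1-2\varepsilon)\varrho\delta\big)\Psi(v,U).$$

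Iterate this and sum over a basis of vectors $v$. By (S9),

$$\mathbb E_Q\|\Pi\|_F^2\le C_\varepsilon N^2\exp\big(2M(\gamma_1-(1+\varepsilon)x)\big).$$

As $Mx\gg\log N$, the event $\mathcal A=\{\lambda_1\le\gamma_1-x\}$ has $Q(\mathcal A)\to1$. Finally,

$$Q(\mathcal A)\log\frac1{P(\mathcal A)}\le H(Q|P)+\log2 .$$

Use (S10) and let $\varepsilon\to0$. ∎

## References

1. R. Díaz Hernández Rojas, C. S. Hidalgo Calva and I. Pérez Castillo, arXiv:1803.11269 (2018).
2. A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Phys. Rev. Lett. **119**, 060601 (2017).
3. F. D. Cunden, P. Facchi, M. Ligabò and P. Vivo, J. Stat. Mech. (2017) 053303.
4. C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).
5. C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).
6. G. Akemann, Z. Burda and M. Kieburg, EPL **126**, 40001 (2019).
7. D.-Z. Liu, D. Wang and Y. Wang, Commun. Math. Phys. **399**, 1811 (2023).
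8. V. Gorin and Y. Sun, Amer. J. Math. **144**, 287 (2022).
9. *GOE edge universality for products of real Ginibre matrices*, arXiv:2612.38259 (2026).
10. B. Hanin and G. Paouris, Geom. Funct. Anal. **31**, 268 (2021).
11. M. Isopi and C. M. Newman, Commun. Math. Phys. **143**, 591 (1992).
12. B. Hanin and M. Nica, Commun. Math. Phys. **376**, 287 (2020).
13. B. Hanin and T. Jiang, *Global universality of singular values in products of many large random matrices*, preprint (2025).
14. C. Sert, Ann. Probab. **47**, 1335 (2019).
15. S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984).
16. J. Vanneste, Phys. Rev. E **81**, 036701 (2010).
17. S. Chatterjee, *A simple invariance theorem*, preprint (2005); Ann. Probab. **34**, 2061 (2006).
18. J. Demmel, I. Dumitriu and O. Holtz, Numer. Math. **108**, 59 (2007).
19. M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).
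20. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
21. S. Aida, T. Masuda and I. Shigekawa, J. Funct. Anal. **126**, 83 (1994); S. G. Bobkov and F. Götze, J. Funct. Anal. **163**, 1 (1999).
22. M. Rudelson and R. Vershynin, Int. Math. Res. Not. **2015**, 9594.
23. R. Bhatia, *Matrix Analysis* (Springer, 1997), Sec. III.4.
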